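# A Short Proof of Exact Sum-Product Network Decompilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compiling a Bayesian network into a sum-product network makes inference efficient, but hides the graph. Papantonis and Belle showed that the graph can be recovered when variables are eliminated in reverse topological order. Their argument passes through conditional distributions and the local Markov property. In this work, we first describe the compiled network by one recurrence. We then use it to show that their algorithm simply tests which arguments each probability table depends on. This proves their theorem, and determines exactly when its conclusion holds.

## 1 Introduction

A probabilistic model is most useful when it can be both queried and understood. Bayesian networks (BNs) [8] are easy to understand, since their edges display how variables interact, but they can be expensive to query. Sum-product networks (SPNs) [11] answer marginal queries in time linear in their size, but do not display these interactions.

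A BN can be *compiled* into an SPN by recording the operations of variable elimination [2], and several works ask how far this step can be undone [13, 9, 1]. Papantonis and Belle [6] gave an exact answer for variable elimination in reverse topological order (VErto). Their main result, Theorem 2 of [6], says that their decompilation algorithm returns the BN that was compiled.

In this work, we give a short combinatorial proof of that result. The idea is to walk down the SPN, letting an assignment choose the branch at every sum node. The weights found at the node for a variable are the row of its probability table selected by the assignment. The algorithm compares two such walks that differ in one variable, so it detects whether the table depends on that variable. The argument covers all finite domains and allows zero probabilities. It also shows that the I-map hypothesis of [6] has to be understood as in Pearl's definition of a BN, which includes minimality. Without minimality, no algorithm can always recover the graph.

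Throughout, $X_1,\dots,X_n$ are variables with finitely many states, at least two each, and $\mathbf{x}=(x_1,\dots,x_n)$ is an assignment to all of them. We write $\mathbf{x}[k\leftarrow a]$ for the result of replacing $x_k$ by $a$, and $\mathbb{1}_{X_k=a}$ for an indicator.

## 2 Background

### 2.1 BNs

A BN $\mathcal{B}$ consists of a directed acyclic graph (DAG) and a conditional probability table (CPT) $\theta_k$ for each variable $X_k$. We write $\theta_k(\cdot\mid\mathbf{x})$ for the row selected by the values that $\mathbf{x}$ gives to the parents of $X_k$. The distribution represented by $\mathcal{B}$ is $\Pr(\mathbf{x})=\prod_k\theta_k(x_k\mid\mathbf{x})$.

We say that $\theta_k$ *depends on* $X_m$ if $\theta_k(\cdot\mid\mathbf{x})\neq\theta_k(\cdot\mid\mathbf{x}')$ for some $\mathbf{x},\mathbf{x}'$ that differ only at $X_m$. This forces $X_m$ to be a parent of $X_k$, and we then call the edge $X_m\to X_k$ *essential*.

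A DAG is an *I-map* of a distribution if every conditional independence it implies by d-separation holds in that distribution. It is a *minimal* I-map if deleting any edge destroys this property. Pearl [8] makes minimality part of the definition of a BN, as does [1, Definition 3], but we will state it explicitly where we use it. We need one textbook result, solely to interpret this hypothesis:

- **Factorization theorem** [4, Theorem 3.27]. If a distribution is the product of CPTs attached to a DAG, then that DAG is an I-map of it.

### 2.2 SPNs

An SPN is a rooted DAG with indicators at its leaves, and products or weighted sums at its other nodes. A sum node *represents* $X_k$ if it has one branch for each state $a$ of $X_k$, and that branch reaches $\mathbb{1}_{X_k=a}$ as a child or grandchild [7]. Its weights then form a vector indexed by the states of $X_k$.

An *induced tree up to a sum node* $S$ is obtained by descending from the root, keeping all children of each product node and one child of each sum node, except that $S$ is reached and left unexpanded [6]. We call $S$ its *end node*.¹

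VErto [2, 1] works with *factors*. A factor is a table of circuit nodes, indexed by the states of certain variables, which it is said to *mention*. We write $F(\mathbf{x})$ for the entry of $F$ selected by $\mathbf{x}$. Number the variables according to the chosen topological order, so that parents precede children. The compilation is as follows:

- Start with a pool of factors $F_k(\mathbf{x})=\theta_k(x_k\mid\mathbf{x})\,\mathbb{1}_{X_k=x_k}$, where $F_k$ mentions $X_k$ and its parents.
- At step $k=n,\dots,1$, remove all factors that mention $X_k$, multiply them, and sum out $X_k$. Put the resulting factor $S_k$ in the pool. It mentions the other variables of the removed factors, and has one sum node per entry.
- At step $0$, remove the remaining factors, which mention no variable. Their product is the root.

Nested products are flattened, and the numerical coefficient of each summand becomes the weight of its branch. A product with only one child may be identified with that child.

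¹ One may instead halt the whole traversal at $S$, leaving side branches unfinished. The proof of Theorem 1 is unaffected: the path to $S$ is the same, and when we construct a pair of trees we can visit their branches in the same order.

## 3 Related work

The transformations in [13, 9] attach latent variables to sum nodes. Butz, Oliveira and Peharz [1] group sum nodes together, and recover the moral closure of a BN compiled by VErto. Papantonis and Belle [6] recover the BN itself, by also inspecting the weights. Their Algorithm 1, which we call DECOMPILE, starts from the empty graph. It adds $X_m\to X_k$ exactly when there are two induced trees, each ending at a node representing $X_k$, such that:

- **(A1)** some node representing $X_m$ lies above a node representing $X_k$;
- **(A2)** the trees share a node representing $X_m$;
- **(A3)** the trees contain different indicators of $X_m$, and otherwise the same indicators;
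- **(A4)** their end nodes have different weight vectors.

The loops of the algorithm enumerate the pairs satisfying (A1)–(A3). Condition (A4) is its test $S_0\neq S_1$, which compares parameters, as the worked example in [6] makes explicit. The pseudocode is written for binary variables, and the formulation above also covers larger domains.

The derivation in [6, Section 4.2] has several stages. It starts from two structural properties of compiled SPNs, and imports from [7] the interpretation of sum nodes as conditional distributions given their contexts. It then argues that these contexts contain all the parents of a variable, and otherwise only non-descendants. Finally, it separates the two kinds using the local Markov property and a criterion for conditional independence. Our comparison is with this published derivation, as we have not consulted its online supplement. We know of no other proof of the theorem.

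The description of the circuit that we use has clear precedents. The tree $\mathcal{E}$ below is Dechter's bucket tree [3], and Mateescu and Dechter [5] relate variable elimination to an AND/OR graph built along it. Wijk, Wang and Kwiatkowska [12, Section 4] show that CPT rows can serve as sum weights in circuits that respect a topological order. The link between minimality and dependence on every parent is also standard, see [10]. We claim no novelty for these facts, and derive what we need of them. Our contribution is the direct correctness proof.

## 4 Reading the BN from the SPN

### 4.1 The Compiled Network

The initial factor $F_k$ mentions $X_k$ and no later variable, so it is removed precisely at step $k$. Thus step $k\geq1$ removes $F_k$ and no other initial factor. For $k\geq 0$, let $I_k$ be the set of indices $j$ such that step $k$ removes $S_j$. Then the root is $\prod_{j\in I_0}S_j$, and the sum nodes are

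$$
S_k(\mathbf{x})=\sum_{a}\theta_k(a\mid\mathbf{x})\Big(\mathbb{1}_{X_k=a}\prod_{j\in I_k}S_j(\mathbf{x}[k\leftarrow a])\Big).\tag{1}
$$

Equation (1) lists the actual branches and weights of each node. In particular, the nodes representing $X_k$ are exactly the entries of $S_k$. Each $S_j$ is removed exactly once, at a step $k<j$. Taking $I_k$ as the children of $k$ therefore defines a tree $\mathcal{E}$ on $\{0,\dots,n\}$, rooted at $0$.

Let $T_k(\mathbf{x})$ be the descent from the root that stops at a node representing $X_k$, and takes branch $x_j$ at any node representing another variable $X_j$.

**Proposition 4.1** *For every $k$:*

1. *$T_k(\mathbf{x})$ is an induced tree whose end node is $S_k(\mathbf{x})$, with weights $\theta_k(\cdot\mid\mathbf{x})$. The variables it meets, and their arrangement, do not depend on $\mathbf{x}$.*
2. *Any induced tree ending at a node representing $X_k$ has at most one indicator per variable, and equals $T_k(\mathbf{x})$ for every $\mathbf{x}$ that agrees with its indicators.*

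**Proof.** By (1), every branch of a node representing $X_j$ consists of the indicator naming that branch and one node representing $X_i$ for each $i\in I_j$. So, whatever branches are chosen, a descent traces the tree $\mathcal{E}$, cut off below $k$. It makes at most one choice per variable, and its indicators record these choices. This proves part 2 and the second sentence of part 1.

Since $\mathbf{x}[j\leftarrow x_j]=\mathbf{x}$, branch $x_j$ of $S_j(\mathbf{x})$ leads to the nodes $S_i(\mathbf{x})$, $i\in I_j$. By induction from the root, $T_k(\mathbf{x})$ ends at $S_k(\mathbf{x})$, whose weights are given by (1). ∎

### 4.2 Exactness of the Decompilation

We can now determine the output of the algorithm on every compiled BN. The second sentence of the following statement is Theorem 2 of [6], with minimality made explicit.

**Theorem 1** *Let $\mathcal{B}$ be any BN, compiled by VErto using any topological order; then DECOMPILE outputs exactly the essential edges of $\mathcal{B}$. In particular, if $\mathcal{B}$ is a minimal I-map of its distribution, the output is exactly the graph of $\mathcal{B}$.*

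**Proof.** *Every output edge is essential.* Suppose two trees cause $X_m\to X_k$ to be added. By (A3) and Proposition 4.1(2), they are $T_k(\mathbf{x})$ and $T_k(\mathbf{x}')$ for assignments that differ only at $X_m$: read off the indicators, and give each remaining variable the same value in both. By Proposition 4.1(1), condition (A4) says that $\theta_k(\cdot\mid\mathbf{x})\neq\theta_k(\cdot\mid\mathbf{x}')$. So $X_m\to X_k$ is an essential edge of $\mathcal{B}$.

*Every essential edge is output.* Suppose $\mathbf{x},\mathbf{x}'$ differ only at $X_m$, and $\theta_k(\cdot\mid\mathbf{x})\neq\theta_k(\cdot\mid\mathbf{x}')$. By Proposition 4.1(1), the trees $T_k(\mathbf{x})$ and $T_k(\mathbf{x}')$ satisfy (A4). Their paths from the root to the end node pass through the same sequence of variables and finish at different nodes. They must therefore part at a common sum node. This node represents $X_m$, since the two assignments make the same choice everywhere else. This gives (A1) and (A2). The two trees contain indicators of the same variables, including $X_m$, with values taken from $\mathbf{x}$ and $\mathbf{x}'$ respectively. This gives (A3), so the edge is added.

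*In a minimal I-map every edge is essential.* If an edge $X_m\to X_k$ is not essential, we can drop the argument $X_m$ from $\theta_k$ without changing any of its values. The distribution is then a product of CPTs attached to the DAG without this edge. By the factorization theorem, that DAG is an I-map, contradicting minimality. ∎

The CPTs are recovered too, since $\theta_k(\cdot\mid\mathbf{x})$ is the weight vector at the end of $T_k(\mathbf{x})$.

**Example:** Consider the binary BN $X_1\to X_3\leftarrow X_2$, where $X_1$ and $X_2$ are fair coins and $\theta_3(1\mid\mathbf{x})=(1+x_1+x_2)/4$. The factor $S_3$ mentions $X_1,X_2$, and $S_2$ mentions $X_1$, so $\mathcal{E}$ is the path $0,1,2,3$. Changing $x_1$ or $x_2$ changes the weights of $S_3(\mathbf{x})$, so both edges are found. Changing $x_1$ also changes the node $S_2(\mathbf{x})$, but its weights remain $(1/2,1/2)$, so no further edge is added.

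Now add the edge $X_1\to X_2$, with both rows of $\theta_2$ equal to $(1/2,1/2)$. The new graph is a non-minimal I-map of the same distribution, and VErto produces the very same SPN. No algorithm can return both graphs from this one input. Hence the statement in [6] would be false if non-minimal I-maps were admitted. Theorem 1 covers every case in which its conclusion holds, since it shows that recovery is exact if and only if all edges are essential.

### 4.3 Discussion and Conclusions

The proof rests on one observation: in reverse topological order, each elimination step uses exactly one CPT, and copies its rows into the sum weights. We never have to identify these weights with conditional probabilities given a context, so contexts of probability zero need no special treatment. We also need no independence criterion, and no division of the variables above a node into parents and non-descendants. Even the fact that a relevant parent lies above its child needs no separate argument, because two walks that end at different nodes must have parted somewhere.

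Moreover, the first two parts of the proof only compare weights for equality. They remain valid if the CPT entries are kept as distinct formal symbols, as in symbolic compilation [2]. Every edge is then essential, so in that setting DECOMPILE recovers every DAG, with no minimality assumption.
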